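# Dissipation: The view from the heat bath

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipated work is $kT$ times the relative entropy of the forward and backward phase space densities of system plus bath. We determine how much of it is missed when only the bath is observed. The system is classical, feels a harmonic confinement plus a smooth bounded force, and has each coordinate coupled to an Ohmic string. Under periodic driving the missed part grows at exactly the rate $kT(\Lambda-h)$. Here $\Lambda$ is the sum of the positive Lyapunov exponents, and $h$ is the Kolmogorov-Sinai entropy of the trajectory given the waves it emits, which vanishes as $T\to0$. For irreducibly anharmonic systems, and apart from one explicit family of protocols, the rate is positive if and only if the motion is chaotic. After a single transition, the bath eventually displays all the dissipation if the final dynamics synchronizes under common noise. In the weak coupling limit it displays none on the time scale of relaxation, provided the momenta of the isolated system have continuous spectrum.

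---

Ever since Clausius, heat given to a reservoir has been counted as entropy gained by it. In this letter we examine this bookkeeping at the level of phase space densities, and find that the outcome is decided by chaos.

Kawai, Parrondo and Van den Broeck [1] proved that the work dissipated between two canonical states $A$ and $B$ is $\langle W_{diss}\rangle=kT\,D(\rho\|\tilde\rho)$, where $\rho$ and $\tilde\rho$ are the densities of the forward and backward processes at one instant. Coarse graining gives a lower bound. In their examples and in [2], the discarded variables are those of the bath, and the trace of the dissipation drains out of the system. Can it then be found in the bath? We discard the few variables of the system instead, and ask for the missing amount

$$M=\beta\langle W_{diss}\rangle-D_b,\qquad D_b=D(\rho_{bath}\|\tilde\rho_{bath}),\tag{1}$$

with $k=1$ and $\beta=1/T$. This is essentially a mutual information between system and bath [3]. For an $N$-level system that information cannot exceed $2\ln N$, from which Ptaszyński and Esposito [4] concluded that the displacement of the bath accounts for any extensive entropy production. They left finite relaxation processes open. A classical phase space has no such ceiling. For the model defined below, driven during $K$ periods of unit length, our central result is

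$$m:=\lim_{K\to\infty}\frac MK=\Lambda-h .\tag{2}$$

Here $\Lambda$ is the sum of the positive Lyapunov exponents at fixed thermal noise, and $h$ is the Kolmogorov-Sinai entropy left in the trajectory once the emitted waves are known. We derive Eq. (2), decide when it vanishes, and then treat finite relaxation.

Consider a system with phase point $z=(q,p)\in\mathbb R^{2n}$ and Hamiltonian $H=|p|^2/2+U(q,t)$, where $U=\kappa|q|^2/2+V(q,t)$ and $\kappa>0$. We assume throughout that $V$ is smooth during the protocol $0\le t\le\tau$ and static outside it, and that $\nabla V$ and each of its derivatives are bounded. Every coordinate is tied to a semi-infinite string at temperature $T$ [5]. The strings carry an incoming wave $\dot X$ and an outgoing wave $\dot Y$, normalized so that a thermal wave is standard white noise. The equations of motion, which we take as the definition of the model, are $dq=p\,dt$, $dY=dX-\sqrt{2\gamma\beta}\,p\,dt$ and

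$$dp=(-\nabla U-\gamma p)\,dt+\sqrt{2\gamma T}\,dX=(-\nabla U+\gamma p)\,dt+\sqrt{2\gamma T}\,dY.\tag{3}$$

The state of the bath at time $t$ consists of the increments of $Y$ before $t$ and of $X$ after $t$. In equilibrium these are Wiener processes, independent of each other and of the canonically distributed $z_t$. The forward process is in equilibrium at time $0$. The backward process, expressed in forward time with momenta inverted, is in equilibrium from time $\tau$ on.

For any continuous $Y$, Eq. (3) defines a diffeomorphism $\Psi_{s,t}:z_t\mapsto z_s$. For given $t-s$, its derivatives are bounded uniformly in $z$, $Y$ and $T$. The work $W=\int\partial_tU\,dt$ and the released heat $Q=W-\Delta H$ over $[s,t]$ are thus smooth in $z_t$ and continuous in $Y$. Let $\nu$ be Wiener measure and $f_s$ the density of $z_s$. By the formulas of Girsanov and Itô, the density of $Y$ with respect to $\nu$, given $z_s$, is

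$$\exp\Big(-\sqrt{2\gamma\beta}\int p\cdot dY-\gamma\beta\int|p|^2dt\Big)=e^{\beta Q+n\gamma(t-s)} .$$

At fixed $Y$ one has $dz_s=e^{-n\gamma(t-s)}dz_t$. The joint law of $z_t$ and the emitted wave is therefore

$$f_s(z_s)\,e^{\beta Q}\,dz_t\,\nu(dY).\tag{4}$$

With a canonical start and $t\ge\tau$, this reproduces the relation of Ref. [1],

$$\rho/\tilde\rho=e^{\beta(W-\Delta F)} .\tag{5}$$

At such times the two bath densities differ only in the wave emitted during $[0,t]$. The innovation theorem [6] gives

$$D_b(t)=D(Y_{[0,t]}\|\nu)=\beta\gamma\int_0^t\langle|\hat p_s|^2\rangle\,ds,\qquad \hat p_s=\langle p_s\,|\,Y_{[0,s]}\rangle .\tag{6}$$

Now let the driving have period 1 and last for a time $\tau=K$. The solution of Eq. (3) differs from that of a damped harmonic oscillator by a bounded term, and its transition density obeys two-sided Gaussian bounds [7]. By the theorems of Harris and Hörmander, its law converges in total variation to a unique periodic steady state with a smooth, positive and bounded density. The second moments are bounded, uniformly for $T\le1$. In what follows $C$ denotes constants independent of $K$.

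Starting in the steady state changes $M$ only by $o(K)$. For the work this follows from the convergence just stated. As for $D_b$, omitting the first $L$ periods of $Y$ lowers it by at most $\beta$ times the work dissipated in them, by the chain rule, convexity and the Markov property. The law of $z_L$ and the steady state share a common part of weight $1-\alpha$, with $\alpha\to0$ as $L\to\infty$. The relative entropy of a mixture of two laws is within $\ln2$ of their average relative entropy. By Eq. (6), the two parts of weight $\alpha$ contribute at most $C\alpha K+C$. This proves the claim, and we use the steady state from now on.

Write $S$ for entropy, $I$ for mutual information, and $Y_k$ for the wave emitted during $[k-1,k]$. Averaging the logarithm of the density (4) gives

$$\beta\langle W\rangle-D_b=I(z_K;Y_1,\dots,Y_K)=:I_K<\infty .$$

Given $Y_{k+1},\dots,Y_K$, the points $z_k$ and $z_K$ determine each other. The chain rule and stationarity then yield

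$$I_K=\sum_{j=0}^{K-1}I(z_0;Y_0\,|\,Y_1,\dots,Y_j).$$

By the Markov property the $j$th term equals $I(z_0;Y_0)-I(Y_1,\dots,Y_j;Y_0)$, which decreases with $j$. Hence the limit in Eq. (2) exists:

$$m=I(z_0;Y_0\,|\,Y_{>0}),\tag{7}$$

where $Y_{>0}$ is the entire wave emitted after time 0.

We next define the right-hand side of Eq. (2). Partition $\mathbb R^{2n}$ into dyadic cubes of side $\epsilon$, and let $\xi_k$ be the cube containing $z_k$. Then

$$h=\lim_{\epsilon\to0}h_\epsilon,\qquad h_\epsilon=\lim_{K\to\infty}\frac1K S(\xi_1,\dots,\xi_K\,|\,Y_1,\dots,Y_K).$$

The limits exist by monotonicity and subadditivity. Let $J_K$ be the product of those singular values of $d\Psi_{0,K}$ that exceed 1. An infinitesimal displacement at fixed $X$ obeys $\ddot x+\gamma\dot x+U''x=0$, and one at fixed $Y$ obeys $\ddot u-\gamma\dot u+U''u=0$. The form $u\cdot\dot x-\dot u\cdot x+\gamma\,u\cdot x$ is conserved. Thus $d\Psi_{0,K}$ is conjugate, by a constant matrix, to the transposed Jacobian of the Langevin flow, and

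$$\Lambda=\lim_{K\to\infty}\langle\ln J_K\rangle/K .$$

Since the $\xi_k$ are functions of $z_K$ and $Y$, we also have

$$I(z_K;Y_1,\dots,Y_K,\xi_1,\dots,\xi_K)=(m+h_\epsilon)K+o(K).\tag{8}$$

We first show that $m+h\le\Lambda$, adapting the counting argument of Ruelle [8]. Cut time into blocks of $L$ periods. Let $O_j$ collect the $Y_k$ and $\xi_k$ of block $j$, and let $\zeta_j$ be the dyadic cube of side $\epsilon'$ containing $z_{jL}$. Add the $\zeta_j$ to the data in Eq. (8), and apply the chain rule backward in time, in the order $\dots,\zeta_j,O_j,\zeta_{j-1},\dots$. Given the data already revealed, $z_K$ is equivalent to $z_{jL}$. Given $z_{jL}$, those data are independent of $O_j$. Therefore

$$L(m+h_\epsilon)\le I(z_L;O_1|\zeta_1)+S(\zeta_0|\zeta_1,O_1).$$

The first term is $I(z_L;O_1)-I(\zeta_1;O_1)$, which tends to zero with $\epsilon'$ because $I(z_L;O_1)$ is finite. For the second, the image of the cube $\zeta_1$ under $\Psi_{0,L}$ lies within $O(\epsilon'^2)$ of its image under the linearization at $z_L$. For small $\epsilon'$ it meets at most $C_nJ_L$ cubes, with $C_n$ depending only on $n$. Thus $L(m+h_\epsilon)\le\ln C_n+\langle\ln J_L\rangle$, and $L\to\infty$ gives the claim.

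For the opposite inequality we use a theorem of Yomdin [9], in the manner of Kozlovski [10]. Call a map $\sigma$ from $[0,1]^d$ into the ball of radius 2 in $\mathbb R^{2n}$ a *chart* if its derivatives of orders $1,\dots,r$ are bounded by 1. Let $g$ map that ball into $\mathbb R^{2n}$, with the same derivatives bounded by $b\ge2$. The theorem states that $\{|g\circ\sigma|\le1\}$ is covered by the images of at most $C_{r,n}b^{3d/r}$ self-maps $\psi$ of $[0,1]^d$, for each of which $g\circ\sigma\circ\psi$ is again a chart.

Fix $Y$ and points $a_1,\dots,a_K$. Let $\Gamma$ be the set of end points $z_K$ whose trajectories satisfy $|z_k-a_k|\le\epsilon$ for all $k$. We claim that for every $\delta>0$ there is an $\epsilon>0$, independent of $T$, such that

$$\int_\Gamma J_K\,dz\le Ce^{\delta K}\tag{9}$$

uniformly in $Y$ and the $a_k$. Consider the rescaled maps $g(x)=[\Psi_{k-L,k}(a_k+\epsilon x)-a_{k-L}]/\epsilon$. Their first derivatives are bounded by $b=e^{cL}$, with $c$ depending only on $U$ and $\gamma$. For small $\epsilon$, so are their derivatives up to order $r$.

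Apply the theorem repeatedly to a slice of $\Gamma$ parallel to $d$ of the coordinate axes. The $d$-dimensional Jacobian of $\Psi_{0,K}$, integrated over the slice, is then at most $C(C_{r,n}e^{3dcL/r})^{K/L}$. This is below $Ce^{\delta K}$ if we choose first $r$ large, then $L$ large, then $\epsilon$ small. Up to a constant, $J_K$ is bounded by the sum of these Jacobians over all sets of axes, the empty set contributing 1. Integration over the remaining coordinates proves Eq. (9).

Now let $\eta$ be any discrete record which, together with $Y$, locates every $z_k$ to within $\epsilon$. Given $(Y,\eta)$, the point $z_K$ lies in a set $\Gamma$ as above. Comparing its conditional density with the one proportional to $J_K$ on $\Gamma$, we get $S(z_K|Y,\eta)\le\delta K+C-\langle\ln J_K\rangle$. Hence

$$I_K+S(\eta|Y)\ge I(z_K;Y,\eta)\ge(\Lambda-\delta)K-o(K).\tag{10}$$

Taking for $\eta$ the sequence of sufficiently small cubes $\xi_k$ gives $m+h\ge\Lambda-\delta$. This completes the proof of Eq. (2).

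Several consequences follow. First, $0\le m\le\Lambda$. Without chaos, one snapshot of the bath reveals the whole dissipation rate, however strong the driving. The gain in Gibbs entropy of the bath is $\beta\langle Q\rangle-D_b$ [3,4], so this entropy grows at the rate $m$. A nonchaotic system can thus heat its bath indefinitely while raising the entropy of the bath at zero rate. Without driving, $m=0$, and Eq. (2) reduces to Pesin's formula for random flows [11].

Lyapunov exponents have been related before to the entropy growth of a decohering system [12] and to the data rate needed for stabilization [13]. The Kolmogorov-Sinai entropy has been related to dissipation in isolated systems [14], and the entropy balance of linear filters is treated in [15]. To our knowledge, the identity (2) has not appeared.

Second, the bound $m\le\Lambda$ becomes exact at low temperature: *for fixed $U$ and $\gamma$, $h\to0$ as $T\to0$.* We need a simple estimate. Conditioned on an event $E$ of probability $\alpha$, the lattice variable $\xi_k$ has second moment at most $C/\alpha$, so that

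$$\alpha\,S(\xi_k|E)\le C\alpha\ln(C/\alpha),\tag{11}$$

with $C$ depending on the size of the cubes. Fix $\delta$, and $\epsilon$ as in Eq. (9). The definition of $Y$ gives

$$q_t-q_s=\sqrt{T/2\gamma}\,\big[(X_t-X_s)-(Y_t-Y_s)\big].$$

Furthermore $p_k=q_k-q_{k-1}+\int_{k-1}^k(p_k-p_s)\,ds$. At fixed $Y$, Eq. (3) makes this a Lipschitz functional of $q$ on $[k-1,k]$, uniformly in $T$. Knowing $q$ to within a suitable $\epsilon'$ therefore locates $z_k$ to within $\epsilon$.

For each block of $L$ periods, let $\eta$ record the initial position to within $\epsilon'/2$. Let it also record whether the increment of $\sqrt{T/2\gamma}\,X$ ever exceeds $\epsilon'/2$ in the block and, if so, all the cubes $\xi_k$ of the block. The probability $\alpha$ of this event vanishes with $T$. By Eqs. (10) and (11),

$$h=\Lambda-m\le\delta+C/L+C\alpha\ln(C/\alpha).$$

It remains to let $T\to0$, $L\to\infty$ and $\delta\to0$, in this order.

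Third, chaos does hide dissipation, with two natural exceptions. The system might contain a decoupled, undriven chaotic part. To exclude this, we call $U$ *irreducibly anharmonic* if at some time the matrices $R=U''(q,t)-U''(q',t)$ are not all zero and have no common invariant subspace other than $0$ and $\mathbb R^n$. For $n=1$ this only says that $U$ is not always harmonic. The other exception is a *rigid transport*,

$$\nabla U(q,t)=\nabla\phi\big(q-x(t)\big)-\ddot x-\gamma\dot x,\tag{12}$$

for which $q-x(t)$ obeys an equilibrium Langevin equation. This includes the absence of driving. *If $U$ is irreducibly anharmonic and not of the form (12), then $m>0$ if and only if $\Lambda>0$.*

The proof rests on an observability statement in the spirit of [16], which will be used again below.

> (∗) Let $U$ be irreducibly anharmonic. Let $\mathcal F_t$ be families of smooth functions of $z$, periodic in $t$. Suppose that $g\circ\Psi_{s,t}$ is a linear combination of members of $\mathcal F_t$ whenever $g\in\mathcal F_s$, $s<t$ and $Y$ is continuous. Suppose also that, in the steady state, $g(z_0)$ is determined by $Y_{>0}$ for every $g\in\mathcal F_0$. Then either all the functions are constant, or $h=0$.

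To prove it, let $N_t(z)$ be the common kernel of the differentials of $\mathcal F_t$ at $z$. By assumption $d\Psi_{s,t}$ maps $N_t(z_t)$ into $N_s(z_s)$. Every smooth curve $q(t)$ solves Eq. (3) for some $Y$, so any two points can be joined. Periodicity then forces $\dim N_t(z)$ to be constant, and the inclusions are equalities. Since $d\Psi_{s,t}=1+O(t-s)$ for all curves, joining two points at time $t$ to one point at time $s\uparrow t$ shows that $N_t(z)=N_t$ does not depend on $z$.

In particular, $N_t$ is transported by the linearization along every constant curve $q$. For each smooth curve $(u,v)(t)\in N_t$ and each $q$ we thus have

$$\big(\dot u-v,\ \dot v-\gamma v+U''(q,t)u\big)\in N_t .\tag{13}$$

Subtracting two such relations gives $(0,Ru)\in N_t$. Applying Eq. (13) to this new curve shows that the projection of $N_t$ onto positions is invariant under every $R$. Irreducibility is an open condition, so it holds on an interval of times. If $N_t\ne0$, the projection cannot vanish on that whole interval, so at some time it is $\mathbb R^n$. The ranges of the matrices $R$ span a nonzero invariant subspace, which is also $\mathbb R^n$. Then $N_t=\mathbb R^{2n}$ and all the functions are constant.

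If instead $N_t=0$, countably many members of $\mathcal F_0$ have discrete common level sets. Given $Y_{>0}$, the point $z_0$ then takes countably many values. It is among the $\ell$ most probable ones except with a probability $\alpha$ that vanishes as $\ell\to\infty$, and it fixes the subsequent trajectory. Consequently

$$Lh_\epsilon\le S(\xi_1,\dots,\xi_L|Y_{>0})\le\ln(\ell+1)+LC\alpha\ln(C/\alpha).$$

The first inequality follows by cutting time into blocks and conditioning each on an arbitrarily long stretch of the wave emitted from its beginning. The second uses Eq. (11). Letting $L\to\infty$ and then $\ell\to\infty$ gives $h=0$, which proves (∗).

Suppose now that $m=0$. By Eq. (7) and the chain rule, $z_0$ and the earlier wave are independent given $Y_{>0}$. By the Markov property, the law of the earlier wave given $z_0$ is then determined by $Y_{>0}$. According to Eq. (4), its density is $G_{s,0}(z_0,\cdot)$, where

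$$G_{s,t}(z,Y)=f_s(\Psi_{s,t}z)\,e^{\beta Q}/f_t(z).$$

This density is continuous in $Y$ and $\nu$ has full support, so each of its values is determined by $Y_{>0}$. Since $G_{r,t}=G_{s,t}\cdot(G_{r,s}\circ\Psi_{s,t})$, statement (∗) applies to the functions $\ln G_{s,t}(\cdot,Y)$. If $h=0$, Eq. (2) gives $\Lambda=0$, as required.

Otherwise $G$ does not depend on $z$. Take $\sqrt{2\gamma T}\,Y$ linear with slope $y$, and differentiate $\ln G_{s,t}$ at $s=t$. We find that

$$\partial_t\ln f+p\cdot\nabla_q\ln f+(\gamma p+y-\nabla U)\cdot\nabla_p\ln f+\beta\,p\cdot(\gamma p+y)$$

is independent of $z$ for every $y$. The terms in $y$ force $\ln f=-\beta[\,|p-\dot x|^2/2+\phi(q,t)]$ for some $x(t)$ and $\phi$. The terms linear in $p$ give $\nabla\phi=\nabla U+\ddot x+\gamma\dot x$. The remaining ones give $(\partial_t+\dot x\cdot\nabla)\nabla\phi=0$. This is the excluded case (12).

We turn to three illustrations. The first is an explicit system with $m>0$, a kicked oscillator. Its chaos is obtained by averaging over the noise, as in [17]. Take $n=1$ and $V=-\chi\,a(t)\cos q$, where $\chi\ge1$ and $a\ge0$ is a smooth pulse of unit area and width $w$ at the end of each period. Let $\Omega$ be the one-period matrix of the damped harmonic oscillator, with $\kappa$ chosen so that $\Omega_{12}\ne0$.

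For $w\to0$, a kick changes $\delta p$ by $-\chi\cos q\,\delta q$, and $q$ is Gaussian with a fixed variance given the preceding state. Its density modulo $2\pi$ is bounded, so $\langle\ln|x+y\cos q|\rangle\ge\ln\max(|x|,|y|)-C$ for all real $x,y$. Start from any state and any unit tangent vector, which $\Omega$ maps to $(u,v)$. Just before the second kick its position component is

$$u'=\Omega_{11}u+\Omega_{12}v-\Omega_{12}\chi u\cos q_1,$$

so that $\langle\ln|u'|\rangle\ge-C$. After the second kick, the mean logarithm of the length is thus at least $\ln\chi-C$, with $C$ independent of $\chi$.

For fixed $\chi$, the Jacobians converge as $w\to0$, for each noise path and uniformly on bounded sets of initial states. They, their inverses and the steady second moments are bounded uniformly in $w$. By the Markov property, $\Lambda>0$ for large $\chi$ and small $w$. The Hessian is constant between pulses and not during them, so Eq. (12) fails and $m>0$. A single classical degree of freedom can therefore hold a mutual information with its bath that grows linearly forever.

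Our second illustration is a single transition from $A$ to $B$, followed by relaxation. A sudden quench is allowed, since Eq. (5) holds for it as well. By Eq. (6), $M$ decreases to a limit $M_\infty$. By Eq. (5), $M_\infty=0$ exactly when $W$ is almost surely a function of the whole emitted wave. We say that the final dynamics *synchronizes* if two solutions with the same noise and independent canonical initial states approach each other in probability.

*If the final dynamics synchronizes, then $M_\infty=0$ for every protocol.* Indeed, consider the backward process. Read from a late time $t$ down to $\tau$, with momenta inverted, it is a Langevin process with a canonical start and with the reversed $Y$ as its noise. Two samples of $z_\tau$ that are independent given $Y_{[\tau,t]}$ therefore merge as $t\to\infty$. So $z_\tau$, and with it $W$, is a function of $Y$. For weakly anharmonic oscillators, such a reconstruction from the bath goes back to Maassen [18].

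Synchronization holds whenever the largest Lyapunov exponent at $B$ is negative and $V''\to0$ at infinity, by the argument of [19]. The stable manifold theorem provides a ball whose image shrinks to a point with positive probability. The pair of solutions returns infinitely often to a bounded set. From there, with probability bounded below, the noise carries both far out, holds them until the nearly linear motion has brought them close, and returns them to the ball in unit time. By Lévy's zero-one law they merge almost surely.

In contrast, *if the final potential is irreducibly anharmonic and its equilibrium dynamics has $\Lambda>0$, then $M_\infty>0$ for every protocol that leaves the system out of equilibrium.* (See [20] for positive exponents of weakly damped oscillators.) Suppose that $M_\infty=0$. In the backward process $Y_{[0,\tau]}$ is independent of $(z_\tau,Y_{>\tau})$. So for almost every path $y$, the value at $z_\tau$ of $g=W(\cdot,y)$ is determined by $Y_{>\tau}$. Since $f_\tau$ is not canonical, Eq. (5) lets us choose $g$ nonconstant.

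By stationarity, $g(z_s)$ is determined by $Y_{>s}$ at every time of the equilibrium process. The same independence argument, together with continuity in the path, shows that each function $g\circ\Psi_{s,0}$, evaluated at $z_0$, is determined by $Y_{>0}$. Statement (∗) gives $h=0$. But $m=0$ in equilibrium, so Eq. (2) gives $\Lambda=0$, a contradiction. The dissipated energy ends up in the bath, while part of the relative entropy never does.

The last illustration shows that the bath can miss everything. Let $c(t)=\langle p(0)\otimes p(t)\rangle$ be the canonical momentum correlation of the *isolated* system at $B$, and assume that its spectrum is continuous. By Wiener's theorem this means that $L^{-1}\int_0^L|c|^2dt\to0$. For $n=1$ it holds when no oscillation frequency occurs with positive probability. Then, for a fixed protocol and every $\theta>0$,

$$\lim_{\gamma\to0}D_b(\theta/\gamma)=0 .\tag{14}$$

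On the time scale of energy relaxation, the Clausius relation $\Delta S_{bath}=\langle Q\rangle/T$ thus becomes exact for the Gibbs entropy. A harmonic oscillator behaves in the opposite way. After a quench by a uniform force, $\hat p$ is its mean momentum. Equation (6) then makes $M$ equal to $\beta$ times the energy of the mean motion, which dies out on the same time scale.

To prove Eq. (14), apply Itô's formula to the squared energy. It bounds $\langle|z_t|^4\rangle$ for $t\le\theta/\gamma$, and hence also $\langle W_{diss}\rangle$, uniformly in $\gamma\le1$. Take an interval of length $L$ after the protocol, and denote the time-averaged scalar product and norm on it by $(\cdot,\cdot)$ and $\|\cdot\|$. Let $p^0$ be the momentum along the isolated trajectory with the same end point as the true one. Gronwall's inequality gives $\langle\|p-p^0\|^2\rangle\le C_L\gamma$. Put $u=(\hat p,p^0)/\|\hat p\|$, with $u=0$ if $\hat p=0$. Since $\langle\|\hat p\|^2\rangle=\langle(\hat p,p)\rangle$, the Cauchy-Schwarz inequality yields

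$$\langle\|\hat p\|^2\rangle^{1/2}\le\langle u^2\rangle^{1/2}+(C_L\gamma)^{1/2}.\tag{15}$$

In the backward process the end point is canonical and independent of the functional $\hat p$ of $Y$. The backward mean of $u^2$ is therefore at most $[L^{-2}\iint|c(t-t')|^2dt\,dt']^{1/2}$, which vanishes as $L\to\infty$. For the event $E=\{|u|>\delta\}$, the two-cell inequality of Ref. [1] relates the forward and backward probabilities:

$$P(E)\,\ln\frac1{\tilde P(E)}\le\beta\langle W_{diss}\rangle+\ln2 .$$

Hence $P(E)\to0$. As $\langle u^4\rangle$ is bounded, $\langle u^2\rangle\to0$, uniformly in $\gamma$ and in the position of the interval. Insert Eq. (15) into Eq. (6), where the protocol and the last incomplete interval contribute $O(\gamma)$ at fixed $L$. Letting $\gamma\to0$ and then $L\to\infty$ gives Eq. (14).

We close with the limits of these results. The bath is linear and Ohmic, and every coordinate is damped. Only the system can be chaotic, and we have not treated baths with memory. The snapshot is taken at or after the end of the driving. At an intermediate time our formulas describe the outgoing wave, but the incoming wave of the backward process then carries further information, which we have not evaluated. For a single transition, the borderline case of a vanishing largest exponent remains open. Finally, Eq. (2) is a classical statement. A positive $m$ requires correlations on ever finer scales of phase space, which the bound of Ref. [4] forbids for a quantum system with finitely many levels.

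---

[1] R. Kawai, J. M. R. Parrondo, and C. Van den Broeck, Phys. Rev. Lett. **98**, 080602 (2007).

[2] A. Gomez-Marin, J. M. R. Parrondo, and C. Van den Broeck, Phys. Rev. E **78**, 011107 (2008); see also arXiv:0710.4290.

[3] M. Esposito, K. Lindenberg, and C. Van den Broeck, New J. Phys. **12**, 013013 (2010).

[4] K. Ptaszyński and M. Esposito, Phys. Rev. Lett. **123**, 200603 (2019).

[5] H. Lamb, Proc. London Math. Soc. **32**, 208 (1900); G. W. Ford, J. T. Lewis, and R. F. O'Connell, Phys. Rev. A **37**, 4419 (1988).

[6] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I* (Springer, 2001), Chap. 7.

[7] F. Delarue and S. Menozzi, J. Funct. Anal. **259**, 1577 (2010).

[8] D. Ruelle, Bol. Soc. Bras. Mat. **9**, 83 (1978).

[9] Y. Yomdin, Israel J. Math. **57**, 285 (1987), Theorem 2.1. We have absorbed a logarithmic factor into the exponent.

[10] O. S. Kozlovski, Ergodic Theory Dynam. Systems **18**, 405 (1998).

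[11] F. Ledrappier and L.-S. Young, Probab. Theory Relat. Fields **80**, 217 (1988).

[12] W. H. Zurek and J. P. Paz, Phys. Rev. Lett. **72**, 2508 (1994).

[13] G. N. Nair and R. J. Evans, SIAM J. Control Optim. **43**, 413 (2004).

[14] M. Capela, M. Sanz, E. Solano, and L. C. Céleri, arXiv:1805.04872.

[15] S. K. Mitter and N. J. Newton, J. Stat. Phys. **118**, 145 (2005).

[16] R. Hermann and A. J. Krener, IEEE Trans. Autom. Control **22**, 728 (1977).

[17] A. Blumenthal, J. Xue, and L.-S. Young, Ann. of Math. **185**, 285 (2017).

[18] H. Maassen, J. Stat. Phys. **34**, 239 (1984).

[19] F. Flandoli, B. Gess, and M. Scheutzow, Probab. Theory Relat. Fields **168**, 511 (2017).

[20] P. H. Baxendale and L. Goukasian, Ann. Probab. **30**, 101 (2002).
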